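# The Lifetime of Congestion in Stochastic Mobile Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on/off network of Tschaikowski and Tribastone with reflective boundaries. Nodes walk on a lattice of $(K+1)^2$ regions while off, and stand still in a queue with $N$ servers while on. In overload, the reaction-diffusion limit of this network has hot spots that never clear. We determine how long they really last, for continuous initial profiles and $N,K\to\infty$ at arbitrary relative speeds. Without overload, the PDE is accurate in $L^1$ uniformly in time. In overload, it is accurate exactly at times $o(N)$. On the time scale $N$ the queues follow a field of reflected Brownian motions coupled through their expected local times, and the two limits together approximate the one-time distributions uniformly over all times. The field relaxes exponentially fast. We give an explicit rate and prove that it is exact for one-sided hot spots. This rate increases with the mobility of the nodes up to a threshold, and is constant beyond it.

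## 1. Introduction

Fluid limits of networks are usually proved on a fixed time interval, whereas many performance questions concern long times. This paper studies one such question: how long does a crowded part of a mobile network stay crowded?

Our starting point is the case study of Tschaikowski and Tribastone [1]. A node that is *off* performs a random walk with diffusivity $\mu$ and switches *on* at rate $\lambda$. It then stands still until it has been served by one of the $N$ local servers, each of rate $c$. In [1], the node densities are approximated by a reaction-diffusion system, obtained by sending first $N$ and then the lattice parameter $K$ to infinity.

The experiments in [1] use absorbing boundaries, so the network eventually empties. Under the reflective boundaries also introduced there, the PDE has a peculiar feature. If all servers are busy and the off nodes have density $c/\lambda$, then *every* profile of queue lengths is stationary. The PDE therefore lets a hot spot last forever. The Markov chain does not, because its equilibrium is spatially uniform.

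We identify the missing dynamics. Let $\omega$ be the amount by which the mean node density exceeds $1+c/\lambda$. For continuous initial profiles and any joint limit $N,K\to\infty$, we prove the following.

- If $\omega\le0$, the PDE approximates the network in $L^1$ uniformly over all times.
- If $\omega>0$, it does so exactly at times $o(N)$. A second limit then takes over, whose description again depends on neither $N$ nor $K$.
- If $\omega>0$, all nodes are initially on, and the initial congestion lies in the left half of the domain, then the mean profile becomes flat to within a small $\varepsilon$ after a time asymptotic to $N\log(1/\varepsilon)/\beta_*$, where

$$
\beta_*=\frac{c}{\omega^2}\times
\begin{cases}
\dfrac{\pi^2\lambda\mu}{(\lambda+\pi^2\mu)^2}, & \mu\le\lambda/\pi^2,\\[2mm]
\dfrac14, & \mu\ge\lambda/\pi^2 .
\end{cases}
\tag{1}
$$

**Paper outline.** Section 2 reviews earlier work. Section 3 describes the network and the long-time behavior of its PDE. Section 4 presents the second limit and the main results, which Section 5 applies to a flash crowd. Section 6 concludes. All proofs are in the appendix.

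## 2. Related Work

**Reaction-diffusion limits.** Joint limits in population and lattice size on compact time intervals are classical [2, 3]; see [4] for a recent model with immobile species. Our Lemma 2 is a routine statement of this kind. Such results do not reach the time scale $N$.

**Queueing networks in heavy traffic.** A closed network with a fixed number of bottlenecks is approximated by a reflected Brownian motion in a simplex [5, 6]; see [7] for networks that include infinite-server stations. From this theory we borrow the idea that a closed network behaves like an open one as long as some queues are nonempty.

For a growing number of stations, Atar [8] proves a joint heavy-traffic and mean-field limit. His network is open and exchangeable, and convergence holds on compact intervals of rescaled time. Clarke, Pang and Wu [9] allow a spatial routing kernel. They work at the fluid scale and require its spectral radius to be below one. Our routing operator has spectral radius one, so the contraction estimates of [8, 9] are unavailable.

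**Interaction through local times.** The closest limit equation is that of Baker, Hambly and Jettkant [10]. Their critical case is the spatially homogeneous case of our equation (3). They prove well-posedness, derive the equation from Brownian particles, and show convergence to an exponential law. The associated Fokker–Planck equation also models cell polarization, where entropy inequalities give convergence estimates [11]. These works have no spatial variable, and hence no counterpart of the transition in (1).

**Zero-range processes.** Our chain is a zero-range process, and we use its standard coupling and product equilibria [12]. Morris [13] showed that the relaxation time of the constant-rate process is of the order of the squared density at high density. This agrees with the factor $\omega^{-2}$ in (1). Hernández, Jara and Valentim [14] derive a fast diffusion equation from that process at high density. In our network a node travels a macroscopic distance between two services, which leads to a nonlocal limit.

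**Summary.** To our knowledge, the spatial heavy-traffic limit of this closed network, its validity for all times and all joint scalings, and the rate (1) are new.

## 3. Mobile On/Off Networks

**Space Model.** Let $D=[0,1]^2$, $\mathcal R_K=\{0,1/K,\dots,1\}^2$ and $n=(K+1)^2$. Divide $D$ into $n$ equal square cells, one for each region $x\in\mathcal R_K$, and identify functions on $\mathcal R_K$ with step functions on $D$.

We write $\bar f=\int_Df$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(D)$, and $\|\cdot\|_1$ to $L^1(D)$, summed over components. For random functions or random numbers, $\mathcal W(U,V)$ is the infimum of $\mathbb E\|U-V\|_1$ over all couplings.

**Stochastic Model.** Fix $\lambda,\mu,c>0$. Region $x$ holds $A_1^x$ off nodes and $A_2^x$ on nodes. The transitions are as follows.

- Each off node moves to each neighboring region of $\mathcal R_K$ at rate $\mu K^2$.
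- Each off node switches on at rate $\lambda$.
- In region $x$, one on node switches off at total rate $c\min\{A_2^x,N\}$.

Initially $A_l^x=\lfloor N\alpha_l^0(x)\rfloor$, where $\alpha_1^0,\alpha_2^0\ge0$ are continuous on $D$. We set $X=(A_1,A_2)/N$ and define the *overload*

$$\omega=\overline{\alpha_1^0+\alpha_2^0}-1-c/\lambda .$$

Throughout, $N,K\to\infty$ means that $\min\{N,K\}\to\infty$.

**Spatial PDE Limit.** The PDE associated with this network in [1] is

$$
\partial_t\alpha_1=\mu\Delta\alpha_1-\lambda\alpha_1+c\min\{\alpha_2,1\},\qquad
\partial_t\alpha_2=\lambda\alpha_1-c\min\{\alpha_2,1\},
\tag{2}
$$

where $\Delta$ is the Neumann Laplacian. The reaction is globally Lipschitz, so there is a unique continuous mild solution $\alpha$ with $\alpha(0)=\alpha^0$.

**Proposition 1 (Frozen Profiles).** *As $t\to\infty$, $\alpha(t)$ converges in $L^1$ to a limit $\alpha^\infty$.*

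1. *If $\omega\le0$, then $\alpha^\infty=(\zeta c/\lambda,\zeta)$, where $\zeta=1+\omega/(1+c/\lambda)$.*
2. *If $\omega>0$, then $\alpha^\infty=(c/\lambda,1+b)$, where $b\ge0$ is continuous and $\bar b=\omega$. If moreover $\alpha_1^0\le c/\lambda$, then $b\le(\alpha_2^0-1)^+$.*

We call $b$ the *frozen backlog*. Every continuous $b\ge0$ with positive mean occurs, since $(c/\lambda,1+b)$ is stationary for (2).

## 4. Spatial Heavy-Traffic Limit

**Informal Derivation.** Once the PDE has frozen, each queue receives and serves nodes at rate about $cN$. At time $t=N\tau$, its backlog $(A_2^x-N)/N$ therefore fluctuates like a Brownian motion $W(\tau)$ with variance $2c\tau$.

When the backlog reaches zero, servers become idle and service is lost. Each lost service means one arrival fewer at the place where the node would next have switched on. That place is distributed according to the Markov operator

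$$P=\lambda(\lambda-\mu\Delta)^{-1}.$$

Since $P$ averages over many regions, a queue should feel only the *expected* losses of the others.

**Limit Equation.** Accordingly, we seek a deterministic function $g$, the cumulative deficit of arrivals, such that

$$
Y(x,\tau)=\sup_{0\le s\le\tau}\big(g(x,s)-b(x)-W(s)\big)^+,\qquad
g(\cdot,\tau)=P\,\mathbb EY(\cdot,\tau).
\tag{3}
$$

The backlog at $x$ is then the reflected process

$$Q(x,\tau)=b(x)+W(\tau)-g(x,\tau)+Y(x,\tau)\ge0 .$$

Since $P$ preserves means, $\mathbb EQ(\cdot,\tau)$ has mean $\omega$ at all times.

**Theorem 1 (Well-Posedness).** *Let $b\ge0$ be continuous with $\bar b=\omega>0$. Then (3) has exactly one continuous solution $g$ on $D\times[0,\infty)$ with $g(\cdot,0)=0$.*

Write $x'=(1-x_1,x_2)$. We call $b$ *one-sided* if $b(x)\ge b(x')$ whenever $x_1\le1/2$, with strict inequality somewhere.

**Theorem 2 (Relaxation Rate).** *Let $b$ be as in Theorem 1, let $\xi$ be exponential with mean $\omega$, and let $\beta_*$ be given by (1).*

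1. *For every $\beta<\beta_*$ there is a $C$ such that $\sup_x\mathcal W(Q(x,\tau),\xi)\le Ce^{-\beta\tau}$ for all $\tau\ge0$.*
2. *If $b$ is one-sided, then $\displaystyle\lim_{\tau\to\infty}\frac1\tau\log\|\mathbb EQ(\cdot,\tau)-\omega\|_1=-\beta_*$.*

**Limit for All Times.** Let $Q_K(\tau)$ be the random step function whose values are independent, the value at $x\in\mathcal R_K$ being distributed as $Q(x,\tau)$. The following is our main result.

**Theorem 3 (Uniform-in-Time Limit).** *Let $N,K\to\infty$. If $\omega\le0$, then*

$$\sup_{t\ge0}\mathbb E\|X(t)-\alpha(t)\|_1\to0 .$$

*If $\omega>0$ and $b$ is the frozen backlog, then*

$$\sup_{t\ge0}\mathcal W\Big(X(t),\ \big(\alpha_1(t),\ \alpha_2(t)+Q_K(t/N)-b\big)\Big)\to0 .$$

**Corollary 1 (Horizon of the PDE).** *Let $\omega>0$, and let $t=t(N,K)$ be arbitrary. Then $\mathbb E\|X(t)-\alpha(t)\|_1\to0$ if and only if $t/N\to0$.*

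## 5. Case Study

**System Description.** Consider a flash crowd in the left half of the domain. As in the experiments of [1], all nodes are initially on, so $\alpha_1^0=0$. Assume that $\alpha_2^0\le1$ on $\{x_1\ge1/2\}$ and that $\omega>0$.

By Proposition 1, the frozen backlog vanishes on the right half. According to the PDE, the queues are never shared between the two halves. For the stochastic model, define the lifetime of the hot spot by

$$T_\varepsilon=\sup\big\{t\ge0:\ \|\mathbb EA_2(t)/N-(1+\omega)\|_1>\varepsilon\big\}.$$

**Corollary 2 (Lifetime).** *For these initial conditions, the lower and upper limits of $T_\varepsilon/N$ as $N,K\to\infty$ are both asymptotic to $\log(1/\varepsilon)/\beta_*$ as $\varepsilon\to0$.*

**Remarks.** The two cases of (1) correspond to two bottlenecks. For $\mu<\lambda/\pi^2$, the slowest process is the transport of backlog across the domain. For $\mu>\lambda/\pi^2$, it is the time a single queue needs to forget its initial length. Further mobility then leaves the leading term of the lifetime unchanged.

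For the value $\lambda=0.25$ used in [1], the threshold is $\mu\approx0.025$. The migration rates $0.001$ and $0.010$ tested there give about 15% and 81% of the largest possible value of $\beta_*$.

## 6. Conclusion

In an overloaded on/off network with reflective boundaries, the PDE describes how a hot spot settles, and equation (3) describes how it dissolves. Together they determine the asymptotic one-time distributions at all times. We have not quantified the error in $N$ and $K$. Nor have we determined the exact rate for backlogs that are not one-sided, which may relax faster than (1).

## Appendix A. Proofs

Constants $C$ may change from line to line and never depend on $N$ or $K$. We write $f^\pm=\max\{\pm f,0\}$ and often omit the variable $x$.

### A.1. Auxiliary Results

**Operators.** Put $\kappa=\lambda/\mu$, $p_1=\kappa/(\kappa+\pi^2)$ and $S_t=e^{t(\mu\Delta-\lambda)}$, so that $P=\lambda\int_0^\infty S_t\,dt$. Let $G$ invert $-\Delta$ on functions of mean zero, with $G1=0$.

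Expansion in the eigenfunctions $\cos(\pi jx_1)\cos(\pi kx_2)$ shows that $P$ and $G$ map bounded subsets of $L^2$ to uniformly bounded, equicontinuous sets. It also gives

$$
\kappa G(I-P)f=Pf-\bar f,\qquad \|Pf-\bar f\|\le p_1\|f-\bar f\|,\qquad Pf\ge p_0\bar f\quad(f\ge0),
\tag{4}
$$

for some $p_0>0$. The last bound holds because the heat kernel tends uniformly to $1$.

Let $\Delta_Kf(x)=K^2\sum_{y\sim x}(f(y)-f(x))$, and define $S_t^K$, $P_K$, $G_K$ accordingly. The eigenvectors of $-\Delta_K$ are the same cosines, sampled at the cell centers, for $0\le j,k\le K$. The eigenvalues are

$$
\ell_{jk}=4K^2\Big(\sin^2\tfrac{\pi j}{2K+2}+\sin^2\tfrac{\pi k}{2K+2}\Big)\in\big[j^2+k^2,\ \pi^2(j^2+k^2)\big].
\tag{5}
$$

Hence, composed with cell averaging, $S_t^K\to S_t$ and $P_K\to P$ strongly in $L^2$, locally uniformly in $t$.

For a càdlàg function $f$ of time, let $y=\Phi f$ solve $\dot y=c(f-y)^+$ with $y(0)=0$. Comparison of solutions gives

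$$
0\le\Phi f(t)\le\sup_{s\le t}f(s)^+,\qquad |\Phi f(t)-\Phi\tilde f(t)|\le\sup_{s\le t}|f(s)-\tilde f(s)|.
\tag{6}
$$

**Martingales.** The variables $u_N=A_1/N-c/\lambda$ and $q_N=A_2/N-1$ satisfy

$$
\begin{aligned}
du_N&=(\mu\Delta_Ku_N-\lambda u_N-cq_N^-)\,dt+dM'-dM,\\
dq_N&=(\lambda u_N+cq_N^-)\,dt+dM,
\end{aligned}
\tag{7}
$$

where the martingales $M$ and $M'$ come from switching and migration, respectively. The functions $u=\alpha_1-c/\lambda$ and $q=\alpha_2-1$ satisfy (7) with $\Delta$ in place of $\Delta_K$ and without martingales.

Off nodes are created at rate at most $cN$ per region. Thus $\mathbb EA_1^x(t)\le N\max\{\|\alpha_1^0\|_\infty,c/\lambda\}$ for all $x$ and $t$. Summing the squared jumps against their rates, we find for a unit eigenvector $e$ with eigenvalue $\ell$ that

$$
\frac d{dt}\mathbb E\langle M,e\rangle^2\le\frac C{nN},\qquad
\frac d{dt}\mathbb E\langle M',e\rangle^2\le\frac{C\ell}{nN}.
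\tag{8}
$$

Summation over the $n$ eigenvectors gives, for all $t$,

$$
\mathbb E\|M(t)\|^2\le\frac{Ct}N,\qquad
\mathbb E\Big\|\int_0^tS^K_{t-s}\,d(M'-M)(s)\Big\|^2\le\frac CN .
\tag{9}
$$

**Lemma 1.** *For two copies of the chain with integrable initial laws, $\mathcal W(X(t),X'(t))$ is nonincreasing. Moreover, there are stationary states $X_\zeta$, $0<\zeta<1$, with the following limits as $N\to\infty$, uniformly in $K$.*

1. *For fixed $\zeta$, $\mathcal W(X_\zeta,(\zeta c/\lambda,\zeta))\to0$.*
2. *For $\omega>0$ and $\zeta=1-1/(\omega N)$, $\mathcal W(X_\zeta,(c/\lambda,1+\Xi))\to0$. Here $\Xi$ has independent exponential values of mean $\omega$.*

*Proof.* Every transition moves one node, at a rate that is a nondecreasing function of the population it leaves. Let the copies move together at the smaller of their two rates. A move made by one copy alone lowers the discrepancy at its source by one, and raises the discrepancy at its target by at most one. This proves the first claim.

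Let all coordinates be independent, with $A_1^x$ Poisson of mean $\zeta cN/\lambda$ and

$$\mathbb P(A_2^x=k)\propto w_k=\prod_{i=1}^k\frac{\zeta N}{\min\{i,N\}} .$$

This law satisfies detailed balance. For fixed $\zeta$, the weights decay geometrically once $k/N$ leaves any given neighborhood of $\zeta$, which gives the first limit.

In the second case, $w_{N+j}=w_N\zeta^j$ and $w_{N-j}\le w_N\zeta^{-N}e^{-j(j-1)/(2N)}$. So $\mathbb P(A_2^x<N)=O(N^{-1/2})$, and the geometric part, divided by $N$, tends to the exponential law in $\mathcal W$. ∎

**Lemma 2.** *For every $T$, $\sup_{t\le T}\mathbb E\|X(t)-\alpha(t)\|\to0$ as $N,K\to\infty$.*

*Proof.* Subtract the variation-of-constants forms of (7) and (2). The martingale terms vanish by (9), and the initial data converge uniformly. The errors from replacing $S$ by $S^K$ vanish because $\{q^-(t):t\le T\}$ is compact in $L^2$. The semigroups are contractions and the reaction is Lipschitz, so Gronwall's lemma applies. ∎

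Lemmas 1 and 2 imply that the $L^1$ distance between two solutions of (2) is nonincreasing.

### A.2. Proof of Proposition 1

Let $(u_*,q_*)$ be the constant equilibrium with $u_*+q_*=\omega$. It equals $(0,\omega)$ if $\omega>0$, and $(\zeta-1)(c/\lambda,1)$ otherwise. Set

$$\mathcal H=\|q-q_*\|^2+\kappa\langle u+q,G(u+q)\rangle .$$

We have $\partial_t(u+q)=\mu\Delta u$ and $\overline{u+q}=\omega$. When $\mathcal H$ is differentiated, the mixed terms cancel, leaving

$$
\tfrac12\dot{\mathcal H}=-\lambda\|u-u_*\|^2+c\langle q-q_*,\,q^--q_*^-\rangle .
\tag{10}
$$

*Case $\omega\le0$.* The last term of (10) is at most $-c\|q^--q_*^-\|^2$. Hence $u\to u_*$ and $q^-\to q_*^-$ in $L^2$ along a sequence of times. Conservation of mass forces $\overline{q^+}\to0$ along this sequence. The $L^1$ contraction then gives convergence as $t\to\infty$.

*Case $\omega>0$.* The last term of (10) equals $-c\|q^-\|^2-c\omega\|q^-\|_1$. Thus $\|q^-\|_1$ is integrable in time, and $q$ is bounded in $L^2$. From

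$$u(t)=S_tu(0)-c\int_0^tS_{t-s}\,q^-(s)\,ds$$

we see that $\|u\|_1$ is integrable and tends to zero. So $\|\partial_tq\|_1$ is integrable, and $q$ converges in $L^1$ to some $b\ge0$ of mean $\omega$.

For continuity, put $v(t)=-\lambda\int_0^tu$. Its mean is bounded, and $v-\bar v=\kappa G[(u+q)(t)-(u+q)(0)]$. Since $u$ is bounded, $v$ is bounded and equicontinuous in $x$, uniformly in $t$. By (6), the same holds for

$$q=q(0)-v+\Phi[v-q(0)].$$

Therefore $b$ is continuous.

Finally, $u(0)\le0$ implies $u\le0$. Then $q(x,\cdot)$ is nonincreasing wherever it is positive, so $b\le q(0)^+$. ∎

### A.3. Proof of Theorem 1

Put $\gamma=c/\omega$. Extend $W$ to negative times and let

$$R_r=W(\tau)-W(\tau-r)-\gamma r,\qquad r\ge0 .$$

The law of $R$ does not depend on $\tau$. Its maximum, which we take as $\xi$, is exponential with mean $c/\gamma=\omega$.

*Existence.* Let $\phi=C-\kappa Gb$, with $C$ so large that $\phi\ge b$. By (4), $\phi=P(\phi+\omega-b)$. Also,

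$$
\mathbb E\sup_{s\le\tau}\big(\gamma s+\phi-b-W(s)\big)^+=\gamma\tau+\phi-b+\mathbb E\sup_{r\le\tau}R_r\le\gamma\tau+\phi-b+\omega .
$$

So the monotone map $g\mapsto P\,\mathbb EY$ sends $\gamma\tau+\phi$ below itself. Its iterates starting from $0$ increase to a solution of (3) with

$$0\le g(\tau)\le\gamma\tau+\phi. \tag{11}$$

The iterates are continuous, nondecreasing in $\tau$, and zero at $\tau=0$. Hence $g$ is nondecreasing and left-continuous in $\tau$, with $g(0)=0$. By (3), it is equicontinuous in $x$ on bounded time intervals.

It remains to exclude a jump $j=g(\tau+)-g(\tau)$. Since $Y(\tau+)-Y(\tau)=(j-Q(\tau))^+$, we have

$$j=P\,\mathbb E(j-Q(\tau))^+ .$$

Integration over $D$ gives $\int_D\mathbb E\min\{j,Q(\tau)\}=0$. If $j\not\equiv0$, then $j>0$ everywhere by (4), so $Q(\tau)=0$ almost everywhere. This contradicts $\int_D\mathbb EQ(\tau)=\omega>0$.

*Uniqueness.* For two solutions $g$ and $\tilde g$, let $Z=\sup_{\tau\le T}|Y-\tilde Y|$. Then

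$$Z\le\sup_{\tau\le T}|g-\tilde g|\le P\,\mathbb EZ .$$

The outer terms have the same expected integral, so they agree almost surely for almost every $x$. Where $b(x)>0$, there is positive probability that $b+W>\max\{g,\tilde g\}$ throughout $[0,T]$, in which case $Z=0$. Thus $P\,\mathbb EZ$ vanishes somewhere. By (4), $\mathbb EZ=0$ almost everywhere, and $g=\tilde g$. ∎

### A.4. Proof of Theorem 2

Only distributions at a fixed $\tau$ matter here, so we use the same process $R$ for all $\tau$. Let $\varrho$ be the time at which $R$ attains its maximum, let $\nu$ be the law of $\varrho$, and put $\beta_0=\gamma^2/(4c)=c/(4\omega^2)$. We need three classical facts.

**(B1)** Given $\xi$, the time $\varrho$ is distributed as the first passage time to $\xi$ of $W(r)+\gamma r$ [15]. Hence $\nu$ has a positive density, and

$$\hat\nu(z)=\mathbb Ee^{-z\varrho}=\frac2{1+\sqrt{1+z/\beta_0}}\qquad(z\ge-\beta_0),$$

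while $\hat\nu(z)=\infty$ for $z<-\beta_0$. Direct computation now gives

$$
p_1\mathbb Ee^{\beta\varrho}<1\ \ (\beta<\beta_*),\qquad
p_1\mathbb Ee^{\beta\varrho}>1\ \ (\beta>\beta_*),\qquad
\frac1{1-\hat\nu(z)}=1+\hat\nu(z)+\frac{4\beta_0}z .
\tag{12}
$$

**(B2)** Almost surely, $(\xi-R_r)/|r-\varrho|\to\infty$ as $r\to\varrho$. Indeed, on a bounded interval the drift can be removed by Girsanov's theorem. The two sides of the maximum are then rescaled meanders [16]. The meander is absolutely continuous with respect to the three-dimensional Bessel process $B$ [17], and $B_r/r\to\infty$ as $r\to0$ by time inversion and transience.

**(B3)** For $a>0$, the time $\sigma_a=\sup\{r:R_r\ge-a\}\ge\varrho$ satisfies $\mathbb P(\sigma_a\ge\tau)\le C_ae^{-\beta_0\tau}$. This is Chernoff's bound, with exponent $\gamma/(2c)$, for the sum of $R_\tau$ and an independent copy of $\xi$.

Fix $0<\beta<\beta_*$, and note that $\beta_*\le\beta_0$.

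**Step 1: a renewal inequality.** Let $\psi(\tau)=g(\tau)-\gamma\tau-\phi$, and set $\psi(\tau)=\psi(0)$ for $\tau<0$. By (11), $\psi\le0$. Since $g$ is nondecreasing,

$$\psi(s)\le\psi(s')+\gamma(s'-s)\qquad(s\le s'). \tag{13}$$

In terms of $J=Q+\psi$, equation (3) reads

$$
J(\tau)=\max\Big\{b+\psi(0)+R_\tau,\ \sup_{r\le\tau}\big(\psi(\tau-r)+R_r\big)\Big\},\qquad
\psi(\tau)=P\,\mathbb EJ(\tau)-\omega .
\tag{14}
$$

Choose $r=\min\{\varrho,\tau\}$ in (14). By (B3) and Hölder's inequality, $\mathbb E[\xi-R_\tau;\varrho>\tau]\le Ce^{-\beta\tau}$. Therefore

$$\psi(\tau)\ge P\,\mathbb E\psi(\tau-\varrho)-Ce^{-\beta\tau}. \tag{15}$$

Let $m_k=\inf_{x,\,s\le k}\psi(x,s)$ and $a=\mathbb P(\varrho\ge1)>0$. Then (15) gives

$$m_{k+1}\ge am_k+(1-a)m_{k+1}-Ce^{-\beta k}.$$

The decrements of $m_k$ are thus summable, and $\psi$ is bounded. Fix $C_0$ with $|\psi|,b\le C_0$. By (14), $\psi$ is equicontinuous in $x$, uniformly in $\tau$. So is $Q$, with a deterministic modulus.

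**Step 2: the oscillation becomes small.** Define the continuous function

$$\delta(\tau)=\sup_{x\in D,\ r\ge0}e^{-\beta r}\big|\psi(x,\tau-r)-\bar\psi(\tau)\big| .$$

We claim that $\liminf_{\tau\to\infty}\delta(\tau)=0$.

Let $\chi=\psi-\liminf_{\tau\to\infty}\min_x\psi(x,\tau)$. Choose $x_k$ and $\tau_k\to\infty$ with $\chi(x_k,\tau_k)\to0$. Since $\chi$ is bounded and $\|\chi^-(\tau)\|_\infty\to0$, (15) and (4) yield

$$\mathbb E\,\overline{\chi^+}(\tau_k-\varrho)\to0 .$$

For $0<h<r$ and $r'\in[r-h,r]$, (13) gives $\chi(\tau_k-r)\le\chi(\tau_k-r')+\gamma h$. Average over $r'$ with respect to $\nu$, and then let $h\to0$. This shows that $\overline{\chi^+}(\tau_k-r)\to0$ for every $r>0$.

By (13) again, the convergence is locally uniform in $r>0$. By equicontinuity, $\|\chi(\tau_k-r)\|_\infty\to0$ locally uniformly in $r>0$. As $\chi$ is bounded, $\delta(\tau_k-1)\to0$.

**Step 3: linearization.** We show that there is a nondecreasing function $\eta$, with $\eta(0+)=0$, such that

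$$
\|\psi(\tau)-P\,\mathbb E\psi(\tau-\varrho)\|_\infty\le\eta(\delta(\tau))\,\delta(\tau)+Ce^{-\beta\tau}.
\tag{16}
$$

Let $\sigma=\sigma_{4C_0}$ and $\tilde J=\sup_{r\ge0}(\psi(\tau-r)+R_r)$. Then $J=\tilde J$ on $\{\sigma<\tau\}$, and both lie in $[-C_0,2C_0+\xi]$. By (B3),

$$\mathbb E|J-\tilde J|\le Ce^{-\beta\tau},\qquad \mathbb Ee^{\beta\sigma}<\infty. \tag{17}$$

Fix $x$ and $\tau$. Write $\delta=\delta(\tau)$ and $f(r)=\psi(x,\tau-r)-\bar\psi(\tau)$, so that $|f(r)|\le\delta e^{\beta r}$. Let $\varrho'\le\sigma$ be the first maximizer of $f+R$. The two quantities

$$\tilde J-\xi-\psi(\tau-\varrho)\qquad\text{and}\qquad\xi-R_{\varrho'}$$

are nonnegative, and their sum is $f(\varrho')-f(\varrho)\le2\delta e^{\beta\sigma}$. In particular,

$$|\varrho'-\varrho|\le\Theta_\delta:=\sup\{|r-\varrho|:\ R_r\ge\xi-2\delta e^{\beta\sigma}\}.$$

By (B2), $\Theta_\delta/\delta\to0$ almost surely as $\delta\to0$.

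Given $\varepsilon>0$, put $\varrho''=(\varrho-\varepsilon\delta)^+$. On $\{\Theta_\delta\le\varepsilon\delta\}$, (13) gives $f(\varrho')\le f(\varrho'')+2\gamma\varepsilon\delta$. Hence

$$
\frac{\mathbb E[f(\varrho')-f(\varrho)]}{\delta}\le2\gamma\varepsilon+2\,\mathbb E\big[e^{\beta\sigma};\Theta_\delta>\varepsilon\delta\big]+\int e^{\beta r}\,\big|\mathrm{Law}(\varrho'')-\nu\big|(dr).
$$

The right side does not depend on $f$. As $\delta\to0$, its second term vanishes by dominated convergence. Its third term vanishes by continuity of translation in $L^1(e^{\beta r}dr)$. Since $\varepsilon$ is arbitrary, (14) and (17) give (16).

**Step 4: proof of part 1.** Take a time $\tau_1$ and set

$$\varepsilon_1=\delta(\tau_1)+e^{-\beta\tau_1},\qquad \Lambda(s)=\sup_{0\le s'\le s}e^{\beta s'}\delta(\tau_1+s').$$

Redefine $\chi(s)=\psi(\tau_1+s)-\bar\psi(\tau_1)$, and define $h$ by

$$\chi(s)=P\int_0^s\chi(s-r)\,\nu(dr)+h(s). \tag{18}$$

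The part of $\mathbb E\chi(s-\varrho)$ coming from $\varrho>s$ is at most $C\delta(\tau_1)e^{-\beta s}$ in absolute value. Thus (16) gives, for $s'\le s$,

$$\|h(s')\|_\infty\le He^{-\beta s'},\qquad H=C\varepsilon_1+\eta(\Lambda(s))\Lambda(s).$$

The mean of (18) is a renewal equation. By (12), its solution is

$$\bar\chi(s)=\bar h(s)+(\nu*\bar h)(s)+4\beta_0\int_0^s\bar h .$$

Hence $|\bar\chi(s)|\le CH$, and $|\bar\chi(s)-\bar\chi(s')|\le CHe^{-\beta s'}$ for $0\le s'\le s$.

For the component of mean zero, (4) and (12) give

$$\sup_{0\le s'\le s}e^{\beta s'}\|\chi(s')-\bar\chi(s')\|\le\frac H{1-p_1\mathbb Ee^{\beta\varrho}} .$$

Since $P$ maps $L^2$ boundedly into $L^\infty$, (18) turns this into a bound $CH$ in the supremum norm.

For $r>s$ we have $|\chi(s-r)|\le\delta(\tau_1)e^{\beta(r-s)}$. Together with the preceding bounds, this yields

$$\Lambda(s)\le C_1\varepsilon_1+C_1\eta(\Lambda(s))\Lambda(s),$$

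with $C_1\ge1$ independent of $s$ and $\tau_1$.

By Step 2, we may choose $\tau_1$ so that $C_1\eta(3C_1\varepsilon_1)\le1/2$. The continuous function $\Lambda$ starts below $\varepsilon_1$ and cannot enter $(2C_1\varepsilon_1,3C_1\varepsilon_1]$. It is therefore bounded, which means that $\delta(\tau)\le Ce^{-\beta\tau}$.

Finally, $|\tilde J-\psi(\tau)-\xi|\le2\delta(\tau)e^{\beta\sigma}$. With (17), this gives $\mathbb E|Q(x,\tau)-\xi|\le Ce^{-\beta\tau}$.

**Step 5: proof of part 2.** On the left half of $D$, write $f^a(x)=f(x)-f(x')$ and $e(x)=\cos\pi x_1$. Inner products in this step are over that half. We have $(Pf)^a=P^af^a$, where $P^a$ is the analogue of $P$ for the diffusion killed on $\{x_1=1/2\}$. This operator is positive and symmetric, and

$$\|P^a1\|_\infty<1,\qquad P^ae=p_1e,\qquad P^af\ge c_1\langle f,e\rangle e\quad(f\ge0),$$

for some $c_1>0$. The last bound follows from the cosine expansion of the killed heat kernel at large times, because $|\cos\pi jx_1|\le j\,e(x)$ for odd $j$.

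Let $\hat\varrho=\hat\varrho(x,\tau)\in[0,\tau]$ be the largest $r$ that realizes the maximum defining $J(x',\tau)$ in (14), where the first term counts as $r=\tau$. Make the same choice at $x$. Since $b^a\ge0$, we obtain

$$J^a(\tau)\ge\psi^a(\tau-\hat\varrho),\qquad \psi^a(\tau)=P^a\,\mathbb EJ^a(\tau). \tag{19}$$

Taking infima over a bounded time interval and using $\|P^a1\|_\infty<1$, we get $\psi^a\ge0$. Then $J^a\ge0$, and so $\psi^a\ge c_1\langle\psi^a,e\rangle e$.

Next we check that $\langle\psi^a(\tau),e\rangle>0$ for all $\tau$. At $\tau=0$ it is at least $p_1\langle b^a,e\rangle>0$. At a first zero $\tau>0$, (19) would force $\hat\varrho=0$ almost surely for almost every $x$, that is, $Q(x',\tau)=0$. This is impossible, because $Q\ge W-g$.

Now let $\beta'>\beta_*$. On $\{\sigma<\tau\}$ we have $|\hat\varrho-\varrho|\le\Theta_{\delta(\tau)}$. Thus $\hat\varrho\to\varrho$ almost surely as $\tau\to\infty$, uniformly in $x$. By (12) and Fatou's lemma, there are $\tau_2$ and $\varepsilon>0$ such that $p_1\mathbb Ee^{\beta'\hat\varrho}\ge1+\varepsilon$ for all $x$ and all $\tau\ge\tau_2$.

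Let $a(T)>0$ be the largest number such that $\psi^a(x,\tau)\ge a(T)e^{-\beta'\tau}e(x)$ for $0\le\tau\le T$. On $[\tau_2,T]$, (19) improves this bound by the factor $1+\varepsilon$. Hence $a(T)=a(\tau_2)$ for every $T\ge\tau_2$.

By (19) and $J=Q+\psi$, we have $p_1\langle\mathbb EQ^a,e\rangle=(1-p_1)\langle\psi^a,e\rangle$. So $\|\mathbb EQ(\tau)-\omega\|_1$ is at least a positive multiple of $e^{-\beta'\tau}$. Together with part 1, this proves the claim. ∎

### A.5. Proof of Theorem 3

We first treat a network that starts from a frozen profile.

**Lemma 3.** *Let $\alpha^0=(c/\lambda,1+b)$, with $b$ as in Theorem 1. For every $T$,*

$$\sup_{\tau\le T}\mathcal W\big(X(N\tau),(c/\lambda,1+Q_K(\tau))\big)\to0 .$$

*Proof.* For a random field $f$ on $\mathcal R_K\times[0,NT]$, let $\|f\|_*^2=\mathbb E\big\|\sup_{t\le NT}|f(t)|\big\|^2$. Constants may depend on $T$.

**Step 1: independent noises.** The conserved mean of $u_N+q_N$ tends to $\omega$, so it is eventually positive. Apply the computation (10) on the lattice, with this mean in place of $\omega$. By (8), the expected Itô correction is at most $C/N$ per unit time. Hence

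$$\mathbb E\int_0^{NT}\big(\|u_N\|^2+\|q_N^-\|^2\big)\,dt\le C. \tag{20}$$

Construct the switches from independent unit Poisson measures $\Pi_x^\pm$ on $[0,\infty)^2$. An atom $(t,z)$ of $\Pi_x^+$ switches a node on if $z\le\lambda A_1^x(t-)$. An atom of $\Pi_x^-$ switches a node off if $z\le c\min\{A_2^x(t-),N\}$. The random walks

$$\hat W_x(t)=N^{-1}(\Pi_x^+-\Pi_x^-)\big([0,t]\times[0,cN]\big)$$

are independent and identically distributed. At $x$, the martingale $M-\hat W$ has predictable quadratic variation $N^{-1}\int(\lambda|u_N|+cq_N^-)\,dt$. By Doob's inequality, Cauchy–Schwarz and (20), $\|M-\hat W\|_*^2\le CN^{-1/2}$.

By Donsker's theorem and a uniform fourth-moment bound, each $\hat W_x(N\,\cdot)$ can be coupled with a copy $W_x$ of $W$ so that their uniform distance on $[0,T]$ vanishes in mean square. We do so independently for each $x$. Then

$$\|M(x,t)-W_x(t/N)\|_*\to0. \tag{21}$$

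**Step 2: integrated equations.** Define

$$y_N=c\int_0^tq_N^-,\qquad g_N=-\lambda\int_0^tu_N,\qquad f_N=g_N-q_N(0)-M,$$

and let $\mathcal Sf(t)=\lambda\int_0^tS_r^Kf(t-r)\,dr$. Integrating (7) gives the exact relations

$$
q_N=y_N-f_N,\qquad y_N=\Phi f_N,\qquad g_N=\mathcal S\big[y_N+M-M'-u_N(0)\big].
\tag{22}
$$

By positivity of $S^K$, $\sup_{s\le t}|\mathcal Sf(s)|\le P_K\sup_{s\le t}|f(s)|$.

For fixed $r$, the field $S_r^K(M-M')$ is a martingale in $t$. Doob's inequality, (8) and (5) give

$$
\|S_r^K(M-M')\|_*^2\le\frac Cn\sum_{j,k}(1+\ell_{jk})e^{-2(\lambda+\mu\ell_{jk})r}\le\frac{Ce^{-2\lambda r}}{K^2}\min\{K^4,1+r^{-2}\}.
$$

Taking square roots and integrating in $r$, we obtain

$$\|\mathcal S(M-M')\|_*\le C\log(K+1)/K. \tag{23}$$

**Step 3: the limit nearly solves (22).** Put

$$\tilde f(x,t)=g(x,t/N)-b(x)-W_x(t/N),\qquad \tilde y=\Phi\tilde f,\qquad F(t)=\sup_{s\le t}\tilde f(s)^+ .$$

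The processes $F(x,\cdot)$ are independent copies of $Y(x,\cdot/N)$, and $F-\tilde f$ realizes $Q_K(t/N)$. We claim that

$$\|F-\tilde y\|_*\to0,\qquad \|\mathcal S\tilde y-g(t/N)\|_*\to0. \tag{24}$$

Let $w(x)$ be the modulus of continuity of $\tilde f(x,\cdot)$ on $[0,NT]$ at scale $\sqrt N$. Then $\mathbb E\|w\|^2\to0$. If $F(t)>w$, then $\tilde f\ge F(t)-w$ on a subinterval of $[0,t]$ of length $\sqrt N$, because $\tilde f(0)\le0$. The equation defining $\Phi$ therefore gives

$$0\le F-\tilde y\le w+e^{-c\sqrt N}F .$$

This proves the first limit. The modulus of $F$ is also at most $w$, so

$$|\mathcal SF-P_KF|\le P_Kw+\lambda\int_{\sqrt N}^\infty S_r^KF(NT)\,dr,$$

which vanishes in $\|\cdot\|_*$.

At a fixed time, independence and (5) give

$$\mathbb E\|P_K(F-\mathbb EF)\|^2\le Cn^{-1}\operatorname{tr}P_K^2\le C/n .$$

Moreover, $P_K\mathbb EF(N\tau)\to P\,\mathbb EY(\tau)=g(\tau)$ in $L^2$. Since $P_KF$ is nondecreasing in time and $g$ is uniformly continuous, a finite time grid upgrades this convergence to $\|\cdot\|_*$. This proves (24).

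**Step 4: stability.** By (21)–(24), we have

$$|f_N-\tilde f-\mathcal S(y_N-\tilde y)|\le\epsilon\quad\text{on }[0,NT],$$

where $\epsilon=\epsilon(x)$ is random and $\mathbb E\|\epsilon\|^2\to0$. Set

$$d_t=\sup_{s\le t}|y_N-\tilde y|,\qquad \varphi_t=P_Kd_t+\epsilon .$$

Then $\sup_{s\le t}|f_N-\tilde f|\le\varphi_t$, and $d_t\le\varphi_t$ by (6). To close this estimate we use the queues that never run empty.

Choose $x_0$ with $b(x_0)>0$, and let $h=b(x_0)/4$. The event $\sup_{\tau\le T}|W(\tau)-g(x_0,\tau)|\le h$ has positive probability. Hence the set

$$\Sigma=\{x:\ \tilde f(x,t)\le-h\text{ for all }t\le NT\}$$

contains each region near $x_0$ with probability bounded below, independently. So there is a $\theta>0$ such that $\Sigma$ has measure at least $2\theta$ with probability tending to one. We work on this event.

If $x\in\Sigma$ and $\varphi_t(x)\le h$, then $f_N$ and $\tilde f$ are nonpositive up to time $t$, so $d_t(x)=0$. Thus, whenever $\|\varphi_t\|\le h\sqrt\theta$, the function $d_t$ vanishes on a set of measure at least $\theta$. Cauchy–Schwarz then gives $\|d_t-\bar d_t\|^2\ge\theta\|d_t\|^2$. By (5), the spectral gap of $I-P_K$ is at least $1/(1+\kappa)$. Therefore

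$$\frac\theta{1+\kappa}\|d_t\|^2\le\langle d_t,(I-P_K)d_t\rangle\le\langle d_t,\epsilon\rangle .$$

We have shown that $\|\varphi_t\|\le h\sqrt\theta$ implies $\|\varphi_t\|\le C_2\|\epsilon\|$, with $C_2=1+(1+\kappa)/\theta$.

The function $\|\varphi_t\|$ is continuous and starts at $\|\epsilon\|$. With probability tending to one, $C_2\|\epsilon\|<h\sqrt\theta$, and then $\|\varphi_{NT}\|\le C_2\|\epsilon\|$. By (22) and (24),

$$\sup_{t\le NT}\|q_N(t)-Q_K(t/N)\|_1\to0\quad\text{in probability}.$$

Conservation of mass bounds $\|q_N\|_1$, and $\|F-\tilde f\|_*$ is bounded. Hence the convergence also holds in mean.

In particular, $\sup_{t\le NT}\mathbb E\|q_N^-(t)\|_1\to0$. The variation-of-constants form of (7), together with (9), now gives $\sup_{t\le NT}\mathbb E\|u_N(t)\|_1\to0$. ∎

*Proof of Theorem 3.* Fix $\varepsilon>0$. By Proposition 1, there is a $t_0$ such that $\|\alpha(t)-\alpha^\infty\|_1\le\varepsilon$ for $t\ge t_0$. Distances below are measured in $\mathcal W$.

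Suppose that $\omega\le0$. Lemma 2 covers $t\le t_0$. Choose $\zeta'\in(0,1)$ such that $(\zeta'c/\lambda,\zeta')$ is within $\varepsilon$ of $\alpha^\infty$. Then $X(t_0)$ is within $2\varepsilon+o(1)$ of the stationary state $X_{\zeta'}$. By Lemma 1, so is $X(t)$ for every $t\ge t_0$. Thus $X(t)$ is within $4\varepsilon+o(1)$ of $\alpha(t)$.

Suppose that $\omega>0$, and let $Z(t)$ denote the approximation in the theorem. By Theorem 2, there is a $\tau_0>0$ such that $\mathcal W(Q_K(\tau),\Xi)\le\varepsilon$ for all $\tau\ge\tau_0$ and all $K$. We distinguish three ranges of time.

- *$t\le t_0$.* Here Lemma 2 applies, and $\mathbb E\|Q_K(t/N)-b\|_1\to0$ uniformly by continuity.
- *$t_0\le t\le N\tau_0$.* Let $X'$ be the chain of Lemma 3. By Lemmas 1 and 2, $\mathcal W(X(t),X'(t-t_0))\le\varepsilon+o(1)$. By Lemma 3 and continuity of $Q$, $X'(t-t_0)$ is within $o(1)$ of $(c/\lambda,1+Q_K(t/N))$. The latter is within $\varepsilon$ of $Z(t)$.
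- *$t\ge N\tau_0$.* Take $\zeta=1-1/(\omega N)$. Throughout this range, $Z(t)$ is within $2\varepsilon+o(1)$ of $X_\zeta$. By the previous case, $X(N\tau_0)$ is within $4\varepsilon+o(1)$ of $X_\zeta$. Lemma 1 extends this bound to all later times.

Hence $\sup_t\mathcal W(X(t),Z(t))\le6\varepsilon+o(1)$, and $\varepsilon$ was arbitrary. ∎

### A.6. Proofs of the Corollaries

Recall from Step 1 of A.4 that $Q$ is equicontinuous in $x$, uniformly in $\tau$. Lattice averages may therefore be replaced by integrals, uniformly in time.

*Proof of Corollary 1.* By Theorem 3, uniformly in $t$,

$$\mathbb E\|X(t)-\alpha(t)\|_1=\mathcal E(t/N)+o(1),\qquad \mathcal E(\tau)=\int_D\mathbb E|Q(x,\tau)-b(x)|\,dx .$$

The function $\mathcal E$ is continuous and vanishes at $0$. It is positive for $\tau>0$, because $Q(x,\tau)$ is unbounded. By Theorem 2, it tends to $\int_D\mathbb E|\xi-b|>0$ at infinity. Thus $\mathcal E(t/N)\to0$ exactly when $t/N\to0$. ∎

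*Proof of Corollary 2.* By Proposition 1, $b$ vanishes on the right half and has positive mean, so it is one-sided. Let

$$\tau_\varepsilon=\sup\{\tau:\|\mathbb EQ(\tau)-\omega\|_1>\varepsilon\}.$$

Theorem 2 gives $\tau_\varepsilon\sim\log(1/\varepsilon)/\beta_*$. By Theorem 3 and Proposition 1,

$$\sup_{t\ge\sqrt N}\|\mathbb EA_2(t)/N-1-\mathbb EQ(t/N)\|_1\to0 .$$

For small $\varepsilon$, it follows that

$$\tau_{2\varepsilon}\le\liminf T_\varepsilon/N\le\limsup T_\varepsilon/N\le\tau_{\varepsilon/2}.$$

Both outer terms are asymptotic to $\log(1/\varepsilon)/\beta_*$. ∎
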